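\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{te}{Theorem}[section]
\newtheorem{ass}{A}
\newcommand{\RR}{\mathbb{R}}\newcommand{\II}{\mathbb{I}}\newcommand{\LL}{\mathbb{L}}
\newcommand{\BB}{\mathbb{B}}\newcommand{\MM}{\mathbb{M}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\mx}{\mathbf{x}}\newcommand{\my}{\mathbf{y}}\newcommand{\mz}{\mathbf{z}}
\newcommand{\mv}{\mathbf{v}}\newcommand{\uu}{\mathbf{u}}\newcommand{\mg}{\mathbf{g}}
\newcommand{\mc}{\mathbf{c}}\newcommand{\mr}{\mathbf{r}}\newcommand{\pp}{\mathbf{p}}
\newcommand{\me}{\mathbf{e}}\newcommand{\OO}{\mathcal{O}}\newcommand{\HH}{\mathcal{H}}
\newcommand{\tl}{\tilde\lambda}

\begin{document}
\title{AEFIX: Exact Fixed Point Methods with Optimal Outer, Inner and Communication Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
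\maketitle

\begin{abstract}
The EFIX methods of Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c solve strongly convex consensus problems by applying a fixed point linear solver to penalized quadratic models. Their convergence theorems are conditional, and their complexity bound is $\OO(\epsilon^{-1})$ outer iterations for quadratic costs. We give accelerated versions that converge unconditionally under the same assumptions. Let $\kappa$ and $\chi$ be the condition numbers of the costs and of the network. Up to additive terms independent of $\epsilon$, the methods use $\OO(\sqrt\kappa\log\epsilon^{-1})$ matrix-vector products and $\OO(\sqrt{\kappa\chi}\log\epsilon^{-1})$ exchanges of vectors, which is optimal. If the Hessian is Lipschitz, the same run evaluates gradients and Hessians only $\OO(\sqrt\kappa\log(1+Q^{2/7}/\sqrt\kappa)+\log\log\epsilon^{-1})$ times, where $Q$ is the second order condition number. This count is also optimal, and the Lipschitz constant of the Hessian need not be known.
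\end{abstract}

\section{Introduction}

The problem studied in this paper is
\begin{equation}\label{prob}
\min_{y\in\RR^n} f(y)=\frac1N\sum_{i=1}^N f_i(y),
\end{equation}
where $f_i$ is known only to node $i$ of a connected network. Each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We put $\kappa=L/\mu$ and denote by $\chi$ the inverse spectral gap of the network.

The EFIX methods \cite{efix} evaluate derivatives only in outer iterations. Each outer iteration forms a quadratic model, adds a quadratic penalty on disagreement, and passes the resulting linear system to a distributed fixed point solver. For quadratic costs, \cite[Theorem 3.1 and Corollary 3.1]{efix} show that a bounded sequence of iterates converges to the solution and reaches accuracy $\epsilon$ in $\OO(\epsilon^{-1})$ outer iterations. For generic costs, \cite[Theorem 4.1]{efix} shows that the limit is optimal if it exists. We show below that it may fail to exist.

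Such a method has three costs: derivative evaluations, matrix-vector products and communication rounds. Our main result, Theorem \ref{main}, shows that one method can have all three of optimal order. Let $R$ bound the initial distance to the solution. Apart from additive terms independent of $\epsilon$, the method AEFIX-G uses $\OO(\sqrt\kappa\log(R/\epsilon))$ products and evaluations, and $\OO(\sqrt{\kappa\chi}\log(R/\epsilon))$ rounds in which a node sends one vector of $\RR^n$. If $\nabla^2f$ is $H$-Lipschitz and $Q=HR/\mu$, the number of evaluations drops to
\begin{equation}\label{intro}
\OO\Big(\sqrt\kappa\,\log\big(1+Q^{2/7}/\sqrt\kappa\big)+\log\log(R/\epsilon)\Big).
\end{equation}
This is at most $\OO(Q^{2/7}+\log\log(R/\epsilon))$, and $H$ is not an input. For quadratic costs, Theorem \ref{quad} reaches the optimal rates with a plain sequence of penalty problems.

Much stronger results than those of \cite{efix} are available for other methods. The accelerated penalty method of \cite{apm} needs $\OO(\sqrt{\kappa\chi}\log^2\epsilon^{-1})$ rounds. The primal-dual method of \cite{ksr} needs $\OO(\sqrt{\kappa\chi}\log\epsilon^{-1})$ rounds and $\OO(\sqrt\kappa\log\epsilon^{-1})$ gradients, matching the lower bounds of \cite{scaman}. A variant of these bounds with the global condition number is given in \cite{mudag}. In all these methods the bound on evaluations is linear in $\log\epsilon^{-1}$. Among second order methods that exchange only vectors, those of \cite{indo,daneshmand} have linear rates. The method of \cite{dinas} converges quadratically on a fixed penalty problem, but no rate is given for \eqref{prob}. The recent methods \cite{agafonov,hu} follow centralized Newton-type methods and in general exchange $n\times n$ matrices. The accelerated method in \cite{agafonov} is a decentralized accelerated cubic Newton method, whose centralized bound has $Q^{1/3}$ in place of $Q^{2/7}$. To our knowledge, no earlier decentralized method combines \eqref{intro} with the optimal number of vector exchanges. The exponent $2/7$ is known in centralized optimization \cite{ms,ass,carmon,kg}, and \cite{carmon} also bounds Hessian-vector products in the centralized convex case.

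Several tools are borrowed. The preconditioner in Section 3 is of the type introduced by Sch\"oberl and Zulehner \cite{sz}, following Bramble and Pasciak \cite{bp}. Chebyshev mixing is used as in \cite{scaman}. The regularized Newton phase is Monteiro--Svaiter acceleration \cite{ms} with the momentum damping and adaptive regularization of Carmon et al.\ \cite{carmon}. The safeguard is accelerated gradient tracking \cite{quli,lilin}, and the hard functions of Section 5 are modelled on \cite{ass}. Our contribution is a distributed solver whose cost is independent of the penalty parameter, together with a schedule that combines these tools without losing a logarithmic factor in any of the three leading terms.

Section 2 fixes the setting. Quadratic costs are treated in Section 3 and generic costs in Section 4. Section 5 concerns optimality, and Section 6 concludes.

\section{Preliminaries}

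For $\mx=(x_1;\dots;x_N)\in\RR^{nN}$ let $\bar x=N^{-1}\sum_ix_i$ and $|\mx|=\|\mx\|/\sqrt N$, where $\|\cdot\|$ is the Euclidean norm. A vector $y\in\RR^n$ is identified with $(y;\dots;y)$ when needed, and is called \emph{common} if all nodes hold it. Put $\mx^\perp=\mx-\bar x$ and $\HH=\{\mx:\bar x=0\}$, so that $|\mx|^2=\|\bar x\|^2+|\mx^\perp|^2$. Logarithms are to base 2. The letters $C,c$ and the symbol $\OO$ refer to absolute positive constants.

\begin{ass}\label{A1}
The network is undirected and connected. The matrix $W\in\RR^{N\times N}$ is symmetric and doubly stochastic, and $w_{ij}>0$ exactly when $i=j$ or $i,j$ are neighbours.
\end{ass}
\begin{ass}\label{A2}
Each $f_i$ is twice differentiable and $\mu I\preceq\nabla^2f_i(y)\preceq LI$ for all $y$, where $\mu>0$.
\end{ass}

These are the assumptions of \cite{efix}, and they hold throughout. Let $\lambda_2$ be the second largest modulus of an eigenvalue of $W$, and let $\chi=1/(1-\lambda_2)$. On $\HH$, the spectrum of $\LL=\II-W\otimes I$ lies in $[1/\chi,2]$. Let $F(\mx)=\sum_if_i(x_i)$, let $y^*$ solve \eqref{prob}, and put $\uu^*=-\nabla F(y^*)\in\HH$ and $\Lambda=\log(2N\kappa)$.

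In an \emph{evaluation}, or outer iteration, every node computes its gradient, and possibly its Hessian, at one point. In a \emph{product}, every node multiplies a stored Hessian by a vector. In a \emph{round}, every node sends one vector of $\RR^n$ to its neighbours. Arithmetic is exact.

\begin{lemma}\label{cheb}
Let $0<a\le b/2$ and $0<\delta\le1/2$. There are polynomials $\varphi,\pi$ of degree $\OO(\sqrt{b/a}\log\delta^{-1})$, with real positive zeros and $\varphi(0)=\pi(0)=1$, such that $|\varphi(t)|\le\delta$ and $t|\pi(t)|\le\delta a$ on $[a,b]$.
\end{lemma}
\begin{proof}
Let $T_k$ be the Chebyshev polynomials. The classical choice is $\varphi(t)=T_k(\frac{b+a-2t}{b-a})/T_k(\frac{b+a}{b-a})$. Put $j=\lceil\sqrt{b/a}\rceil$ and $\psi(t)=b(1-T_j(1-2t/b))/(2j^2t)$. This polynomial has its zeros in $(0,b]$, satisfies $\psi(0)=1$, and $0\le t\psi(t)\le a$ on $[0,b]$. Take $\pi=\varphi\psi$.
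\end{proof}

Let $\MM_\delta=\varphi(\LL)$ for $[a,b]=[1/\chi,2]$. This matrix preserves averages, satisfies $|(\MM_\delta\mx)^\perp|\le\delta|\mx^\perp|$, and is applied in $\OO(\sqrt\chi\log\delta^{-1})$ rounds. For $n=1$, all entries of $\MM_{1/(2N)}$ are within $1/(2N)$ of $1/N$, hence positive. So its degree, which is $\OO(\sqrt\chi\log2N)$, bounds the diameter of the network.

Given $\mx$, a tolerance $\eta$ and a bound $Z\ge|\mx^\perp|$, the procedure AGREE first applies $\MM_\delta$ with $\delta=\min\{1/2,\eta/(\sqrt NZ)\}$. Then, for as many rounds as the above bound on the diameter, each node adopts the lexicographically largest among its own vector and those of its neighbours. The result is a common $\hat x$ with
\begin{equation}\label{agree}
\|\hat x-\bar x\|\le\eta,\qquad\text{at the cost of }\OO\big(\sqrt\chi\log(2N(1+Z/\eta))\big)\text{ rounds.}
\end{equation}

\section{AEFIX-Q: Quadratic problems}

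The penalty subproblems are linear systems
\begin{equation}\label{sys}
(\BB+\theta\LL)\mx=\mc,\qquad \BB=\mathrm{diag}(B_1,\dots,B_N),\quad \alpha\II\preceq\BB\preceq\beta\II,
\end{equation}
with $\alpha>0$. Their condition number grows with $\theta$. To avoid paying for this, we keep $\uu=\theta\LL\mx\in\HH$, the usual multiplier estimate, as a second unknown.

Let $\bar B=N^{-1}\sum_iB_i$, $x^\circ=\bar B^{-1}\bar c$ and $\uu^\circ=\mc-\BB x^\circ\in\HH$. For $\uu\in\HH$ define
$$\omega(\mx,\uu)=|\BB\mx+\uu-\mc|+\beta|\mx^\perp|,\qquad D(\mx,\uu)=|\mx-x^\circ|+|\uu-\uu^\circ|/\beta .$$
The average of $\BB\mx+\uu-\mc$ is $\bar B\bar x-\bar c$ plus the average of $\BB\mx^\perp$. This gives the first of the following bounds, and the others follow from it in turn:
\begin{equation}\label{omega}
\|\bar B\bar x-\bar c\|\le\omega,\quad|\mx-x^\circ|\le\frac{2\omega}\alpha,\quad|\uu-\uu^\circ|\le\frac{3\beta\omega}\alpha,\quad D\le\frac{5\omega}\alpha .
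\end{equation}

Put $\PP=\frac52(\II-\MM_{1/5})$. It vanishes on common vectors and has spectrum in $[2,3]$ on $\HH$. As a polynomial in $\LL$ it has no constant term, so $\PP=\mathbb S\LL$ for a polynomial $\mathbb S$ in $\LL$. Both are applied in $\OO(\sqrt\chi)$ rounds.

\medskip\noindent{\bf Algorithm FIX.}

Given: system \eqref{sys}, a starting pair $(\mx,\uu)$ with $\uu\in\HH$, and $\delta\in(0,1/2]$.
\begin{itemize}
\item[S1] Take $\pi$ from Lemma \ref{cheb} for the interval $[\alpha/(4\beta),8]$ and accuracy $\delta/110$. Let $q_1,q_2,\dots$ be the reciprocals of its zeros, with multiplicity.
\item[S2] For each $q_k$ in turn, compute
$$\mr=\frac{\BB\mx+\uu-\mc}{2\beta},\qquad\me=\PP(\mr-\mx)+\frac{\mathbb S\uu}{\theta},$$
and set $\mx\leftarrow\mx-q_k(\mr-\me)$ and $\uu\leftarrow\uu-2\beta q_k\me$.
\end{itemize}

\begin{lemma}\label{fix}
Let $\theta\ge6\chi\beta^2/\alpha$, and let $D_0$ be the value of $D$ at the starting pair. FIX performs $\OO(\sqrt{\beta/\alpha}\log\delta^{-1})$ steps, each with one product and $\OO(\sqrt\chi)$ rounds. Its output satisfies $\uu\in\HH$ and
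$$\omega\le\delta\alpha D_0+3\chi\beta|\uu^\circ|/\theta .$$
\end{lemma}
\begin{proof}
We work with $\mz=(\mx,\uu/(2\beta))\in\RR^{nN}\times\HH$. Let $\Pi$ be the orthogonal projection onto $\HH$, and take all inverses of $\LL$ and $\PP$ on $\HH$. Define
$$K=\begin{pmatrix}\BB/(2\beta)&\Pi^T\\ \Pi&-(2\beta/\theta)\LL^{-1}\end{pmatrix},\qquad
\hat K=\begin{pmatrix}\II&\Pi^T\\ \Pi&\II-\PP^{-1}\end{pmatrix}.$$
If $\mz_\theta$ corresponds to the solution of \eqref{sys}, then $K(\mz-\mz_\theta)=(\mr,\pp)$ with $\pp=\mx^\perp-\LL^{-1}\uu/\theta$. Direct multiplication shows that
$$\hat K^{-1}(\mr,\pp)=(\mr-\me,\me),\qquad\me=\PP(\Pi\mr-\pp),$$
and this $\me$ is the vector in S2. Hence a step multiplies $\mz-\mz_\theta$ by $\II-q_kT$, where $T=\hat K^{-1}K$.

The matrix $G=\hat K-K$ is block diagonal, with blocks $G_1=\II-\BB/(2\beta)$ and $G_2=\II-\PP^{-1}+(2\beta/\theta)\LL^{-1}$. Since $\theta\ge6\chi\beta$, its spectrum lies in $[1/2,1]$. The quadratic form of $\hat K^{-1}$ is $\|\mr\|^2-\langle\PP(\Pi\mr-\pp),\Pi\mr-\pp\rangle$, so $\|\hat K^{-1}\|\le6$. Also $\|\hat K\|\le2$. The form of $G^{-1}-\hat K^{-1}$ is
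$$\langle(G_1^{-1}-\II)\mr,\mr\rangle+\langle G_2^{-1}\pp,\pp\rangle+\langle\PP(\Pi\mr-\pp),\Pi\mr-\pp\rangle,$$
which lies between $\alpha/(2\beta)$ and $8$ times $\|\mr\|^2+\|\pp\|^2$. Therefore
$$G^{1/2}TG^{-1/2}=G^{1/2}(G^{-1}-\hat K^{-1})G^{1/2}$$
is symmetric with spectrum in $[\alpha/(4\beta),8]$. With $\delta'=\delta/110$, we obtain $\|\pi(T)\|\le\sqrt2\delta'$ and $\|T\pi(T)\|\le\sqrt2\delta'\alpha/(4\beta)$.

Let $\mz^0$ be the starting point and $\mz^\circ=(x^\circ,\uu^\circ/(2\beta))$. Then $K(\mz^\circ-\mz_\theta)=(0,-\LL^{-1}\uu^\circ/\theta)$. At the output,
$$(\mr,\pp)=\hat KT\pi(T)(\mz^0-\mz^\circ)+\hat K\pi(T)\hat K^{-1}K(\mz^\circ-\mz_\theta).$$
Hence $|(\mr,\pp)|\le\sqrt2\delta'\big(\alpha D_0/(2\beta)+12\chi|\uu^\circ|/\theta\big)$. By \eqref{omega},
$$\omega\le2\beta|\mr|+\beta|\pp|+\frac{\beta\chi|\uu|}\theta\le3\beta|(\mr,\pp)|+\frac{\beta\chi|\uu^\circ|}\theta+\frac\omega2 .$$
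Thus $\omega\le3\sqrt2\delta'\alpha D_0+(72\sqrt2\delta'+2)\chi\beta|\uu^\circ|/\theta$, which implies the claim.
\end{proof}

Now let $f_i(y)=\frac12(y-b_i)^TB_i(y-b_i)$ and $c_i=B_ib_i$. Then \eqref{sys} is the optimality condition for $F(\mx)+\frac\theta2\mx^T\LL\mx$, with $\alpha=\mu$, $\beta=L$ and $(x^\circ,\uu^\circ)=(y^*,\uu^*)$.

\medskip\noindent{\bf Algorithm AEFIX-Q.}

Given: $\mx^0,\mu,L,\chi$. Set $\uu^0=0$ and $s=1$.
\begin{itemize}
\item[S1] Apply FIX with $\theta_s=6\chi\kappa L2^s$ and $\delta=1/20$, starting from $(\mx^{s-1},\uu^{s-1})$. Call the output $(\mx^s,\uu^s)$.
\item[S2] Increase $s$ by one and repeat S1.
\end{itemize}

\begin{te}\label{quad}
Let A\ref{A1}--A\ref{A2} hold with quadratic costs. For every $\mx^0$ and every $s$,
$$|\mx^s-y^*|\le2^{-s}E,\qquad E=|\mx^0-y^*|+6|\uu^*|/L .$$
Accuracy $\epsilon\le E/2$ is reached with $\OO(\sqrt\kappa\log(E/\epsilon))$ products and $\OO(\sqrt{\kappa\chi}\log(E/\epsilon))$ rounds.
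\end{te}
\begin{proof}
Let $D_s=D(\mx^s,\uu^s)$. Lemma \ref{fix} and \eqref{omega} give $D_s\le D_{s-1}/4+\frac522^{-s}|\uu^*|/L$. Since $D_0\le E$, induction yields $D_s\le2^{-s}E$. Each subproblem takes $\OO(\sqrt\kappa)$ steps.
\end{proof}

\section{AEFIX-G: Strongly convex problems}

The convergence hypothesis in \cite[Theorem 4.1]{efix} cannot simply be deleted. Take $n=1$ and $f_i'(t)=t+\varsigma(t)$, where $\varsigma$ is smooth, odd, nondecreasing and equal to $1$ on $[1/2,\infty)$. If all entries of $\mx^{s-1}$ are at least $1/2$, the penalized model of EFIX-G has gradient $(\II+\theta_s\LL)(\mx+\mathbf 1)$. Any $\mx^s$ at which this gradient has norm at most $\varepsilon_s\le1/2$ has all entries at most $-1/2$, and the symmetric statement holds as well. The iterates therefore accumulate at $\pm\mathbf 1$, while $y^*=0$.

We globalize the method with three procedures. A Newton step is the cheapest but may be rejected. An accelerated regularized Newton procedure always succeeds, but calls AGREE for each evaluation. A gradient procedure does not call AGREE, but makes more evaluations. The following assumption is used only where stated, and no algorithm depends on $H$.

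\begin{ass}\label{A3}
$\|\nabla^2f(y)-\nabla^2f(z)\|\le H\|y-z\|$ for all $y,z$.
\end{ass}

We call $(\mx,\uu)$ an \emph{$r$-pair} if $\uu\in\HH$, $|\mx-y^*|\le r$ and $|\uu-\uu^*|\le2Lr$. For $\uu\in\HH$ and any $\mx'$, the vector $\uu'=\MM_\delta\uu-(\II-\MM_\delta)\nabla F(\mx')$ lies in $\HH$. The same formula maps $(y^*,\uu^*)$ to $\uu^*$, so
\begin{equation}\label{track}
|\uu'-\uu^*|\le\delta|\uu-\uu^*|+(1+\delta)L|\mx'-y^*| .
\end{equation}
Suppose that $(\mx,\uu)$ is an $r$-pair and $|\mx'-y^*|\le r'\le r/2$. Then $\delta=r'/(3r)$ makes $(\mx',\uu')$ an $r'$-pair. We call this \emph{completing} $\mx'$. It costs one evaluation and $\OO(\sqrt\chi\log(r/r'))$ rounds.

Let $(y^0,\uu)$ be an $r$-pair, with $y^0$ and $z$ common. We denote by $\mathrm{GRAD}(z,\eta)$ the result of AGREE applied to $\nabla F(z)+\uu$, with $Z=L(\|z-y^0\|+3r)$. It is a common vector within $\eta$ of $\nabla f(z)$, and it costs one evaluation.

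\begin{lemma}\label{dir}
Let $y,g$ be common, $\lambda\ge0$ and $\delta\in(0,1/2]$. Suppose that the Hessians at $y$ are stored, and put $d^\circ=-(\nabla^2f(y)+\lambda I)^{-1}g$. The nodes can compute a common vector $d=\mathrm{DIR}(y,g,\lambda,\delta)$ with
$$\|(\nabla^2f(y)+\lambda I)d+g\|\le\delta(\mu+\lambda)\|d^\circ\|,\qquad\|d-d^\circ\|\le\delta\|d^\circ\| .$$
This takes $k=\OO\big(\sqrt{(L+\lambda)/(\mu+\lambda)}\log\delta^{-1}\big)$ products and $\OO(\sqrt\chi(k+\Lambda))$ rounds.
\end{lemma}
\begin{proof}
If $g=0$, take $d=0$. Otherwise apply FIX from $(0,0)$ with accuracy $\delta/8$ and
$$\BB=\nabla^2F(y)+\lambda\II,\quad\mc=-g,\quad\alpha=\mu+\lambda,\quad\beta=L+\lambda,\quad\theta=12\chi\beta^2/(\alpha\delta).$$
Here $x^\circ=d^\circ$ and $\uu^\circ=-(\BB d^\circ)^\perp$, so $|\uu^\circ|\le\beta\|d^\circ\|$ and $D_0\le2\|d^\circ\|$. Lemma \ref{fix} gives $\omega\le\delta\alpha\|d^\circ\|/2\le\delta\|g\|/2$.

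Apply AGREE to the output with $Z=\delta\|g\|/(2\beta)$ and $\eta=\alpha Z/\beta$. Then $Z/\eta\le\kappa$. By \eqref{omega}, the residual of the common vector is at most $\omega+\beta\eta\le\delta\alpha\|d^\circ\|$. The second inequality follows from the first.
\end{proof}

\noindent{\bf Algorithm NEWTON.}

Given: an $r$-pair $(y,\uu)$ with $y$ common, and an integer $m\ge1$. Set $r'=2^{-m}r$ and $\eta=\mu r'/8$.
\begin{itemize}
\item[S1] Compute $\hat g=\mathrm{GRAD}(y,\eta)$, $d=\mathrm{DIR}(y,\hat g,0,2^{-m-3})$ and $g=\mathrm{GRAD}(y+d,\eta)$.
\item[S2] If $\|g\|\le7\mu r'/8$, complete $y+d$ and return the pair. Otherwise report failure.
\end{itemize}

\begin{lemma}\label{newton}
NEWTON uses $\OO(1)$ evaluations, $\OO(m\sqrt\kappa)$ products and $\OO(m\sqrt{\kappa\chi}+\sqrt\chi\Lambda)$ rounds. A returned pair is an $r'$-pair. If A\ref{A3} holds and $Hr^2\le\mu r'/16$, the procedure does not fail.
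\end{lemma}
\begin{proof}
We have $\|d\|\le2\|\hat g\|/\mu=\OO(\kappa r)$, so the costs follow from \eqref{agree} and Lemma \ref{dir}. If the test is passed, then $\|\nabla f(y+d)\|\le\mu r'$, and hence $\|y+d-y^*\|\le r'$.

Under the last hypothesis, $\|\nabla f(y)-\nabla^2f(y)(y-y^*)\|\le Hr^2/2$. This gives $\|d^\circ\|\le2r$ and $\|d\|\le3r$. Therefore
$$\|g\|\le2\eta+2^{-m-3}\mu\|d^\circ\|+\tfrac H2\|d\|^2\le\big(\tfrac14+\tfrac14+\tfrac9{32}\big)\mu r'<\tfrac78\mu r' .\qedhere$$
\end{proof}

\noindent{\bf Algorithm MS.}

Given: an $r$-pair $(y^0,\uu)$ with $y^0$ common. Set $x=v=y^0$, $A=0$, $\lambda=\mu$ and $\eta=\mu r/(10^4\kappa)$.
\begin{itemize}
\item[S1] Let $a>0$ solve $\lambda a^2=A+a$. Set $A'=A+a$, $y=(Ax+av)/A'$ and $\hat g=\mathrm{GRAD}(y,\eta)$. If $\|\hat g\|\le\mu r/4$, complete $y$ and return the pair.
\item[S2] For $\tl=\lambda,2\lambda,4\lambda,\dots$, make the \emph{trial}
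$$d=\mathrm{DIR}(y,\hat g,\tl,1/100),\qquad z=y+d,\qquad g=\mathrm{GRAD}(z,\eta),$$
until $\|g+\tl d\|\le\tl\|d\|/2$.
\item[S3] With $\gamma=\lambda/\tl$, set
$$x\leftarrow\frac{(1-\gamma)Ax+\gamma A'z}{A+\gamma a},\qquad v\leftarrow v-\gamma ag,\qquad A\leftarrow A+\gamma a .$$
If $\gamma=1$ (a \emph{full} iteration), halve $\lambda$. Otherwise (a \emph{damped} iteration), set $\lambda\leftarrow\tl$.
\item[S4] If $A\ge4/\mu$, complete $x$ and return the pair. Otherwise go to S1.
\end{itemize}

\begin{lemma}\label{ms}
MS returns an $(r/2)$-pair with a common point. It uses $\OO(\sqrt\kappa)$ products and evaluations. It uses $\OO(\sqrt{\kappa\chi})$ rounds, plus $\OO(\sqrt\chi\Lambda)$ rounds per evaluation. Under A\ref{A3}, the number of evaluations is $\OO(1+(Hr/\mu)^{2/7})$.
\end{lemma}
\begin{proof}
\emph{The trials.} We have $a\ge1/\lambda$, so a full iteration ends with $A\ge1/\lambda$. Since the procedure continues only while $A<4/\mu$, every iteration starts with $\lambda>\mu/8$.

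Consider a trial with $\mu/8<\tl<8L$. By Lemma \ref{dir} and $\|\hat g\|>\mu r/4$,
\begin{equation}\label{dlow}
\|d\|\ge\frac{0.99\|\hat g\|}{9L}\ge\frac{250\eta}\mu,\qquad\tl\|d\|\ge20\eta .
\end{equation}
The residual in Lemma \ref{dir} is at most $\tl\|d\|/10$, because $\mu+\tl\le9\tl$. Hence
$$\|g+\tl d\|\le\tl\|d\|/5+\|\nabla f(z)-\nabla f(y)-\nabla^2f(y)d\| .$$
The last term is at most $L\|d\|$, and at most $H\|d\|^2/2$ under A\ref{A3}. A rejected trial therefore has $\tl<4L$, and also $\tl\le2H\|d\|$ under A\ref{A3}. By induction, all trials have $\tl\in(\mu/8,8L)$, and S2 terminates.

Halving the regularization at most doubles $\|d^\circ\|$. So in a damped iteration, the last rejected step is at most $2.05$ times as long as the accepted one. Under A\ref{A3}, the accepted trial of a damped iteration thus satisfies
\begin{equation}\label{move}
\tl\le9H\|d\| .
\end{equation}

\emph{The potential.} Let $\Psi=A(f(x)-f(y^*))+\frac12\|v-y^*\|^2$, which is initially at most $r^2/2$. Strong convexity and $\|g-\nabla f(z)\|\le\eta$ give
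$$f(w)\ge f(z)+\langle g,w-z\rangle-\eta^2/(2\mu)\quad\text{for all }w.$$
We apply this with $w=x$ and $w=y^*$, and use convexity at the new $x$. The change of $\Psi$ in S3 is at most
\begin{align*}
&\gamma\big[A(f(z)-f(x))+a(f(z)-f(y^*))-a\langle g,v-y^*\rangle\big]+\tfrac12\gamma^2a^2\|g\|^2\\
&\qquad\le\gamma A'\Big[\langle g,d\rangle+\frac{\|g\|^2}{2\tl}+\frac{\eta^2}{2\mu}\Big].
\end{align*}
The first two terms in the last bracket add up to $(\|g+\tl d\|^2-\tl^2\|d\|^2)/(2\tl)\le-\frac38\tl\|d\|^2$. The third is at most $\frac18\tl\|d\|^2$ by \eqref{dlow}. Consequently
\begin{equation}\label{pot}
\Psi\le r^2/2\ \text{ at all times},\qquad\sum_{\rm iterations}A'\lambda\|d\|^2\le2r^2 .
\end{equation}
In particular $A\|x-y^*\|^2\le r^2/\mu$, so a point returned in S4 is within $r/2$ of $y^*$. The same holds in S1, where $\|\nabla f(y)\|\le\mu r/2$.

By \eqref{pot} and $A'\ge1/(8L)$, we also have $\|y-y^*\|^2\le r^2/(\mu A')+r^2\le9\kappa r^2$. Hence $\|d\|=\OO(\kappa^{3/2}r)$ in every trial, and each call of GRAD costs $\OO(\sqrt\chi\Lambda)$ rounds.

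\emph{The products.} From $a=\sqrt{A'/\lambda}$ we get
$$\frac1{2\sqrt\lambda}\le\sqrt{A'}-\sqrt A\le\frac1{\sqrt\lambda}.$$
Thus $A\le24/\mu$ always, and the sum of $\lambda^{-1/2}$ over full iterations is at most $10\mu^{-1/2}$. A full iteration multiplies $\lambda^{-1/2}$ by $\sqrt2$, and a damped one multiplies it by at most $1/\sqrt2$. Telescoping gives
$$(1-2^{-1/2})\sum_{\rm damped}\lambda^{-1/2}\le\mu^{-1/2}+(\sqrt2-1)\sum_{\rm full}\lambda^{-1/2}=\OO(\mu^{-1/2}).$$
A trial costs $\OO(\sqrt{L/\tl})$ products, so an iteration costs $\OO(\sqrt{L/\lambda})$. The total is $\OO(\sqrt\kappa)$. Each trial uses at least one product, so the procedure terminates after $\OO(\sqrt\kappa)$ evaluations. The bound on rounds follows from Lemma \ref{dir}.

\emph{The evaluations under A\ref{A3}.} Put
$$h=\max\{Hr,\mu\},\quad\tau=(1+hA)^{2/7},\quad\lambda^*=h\tau^{-3/2},\quad\rho=\lambda/\lambda^*,$$
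with $A$ and $\lambda$ taken at the start of an iteration. Then $\tau\le\bar\tau:=(1+24h/\mu)^{2/7}$. Let $k_-$ and $k_+$ count the full iterations with $\rho<2$ and $\rho\ge2$, respectively.

If $\rho<2$, then $a\ge\max\{1/\lambda,\sqrt{A/\lambda}\}$ gives $(ha)^2\ge(1+hA)\tau^{3/2}/8=\tau^5/8$. A full iteration then multiplies $1+hA$ by at least $1+1/(3\tau)$, and so increases $\tau$ by at least $1/14$. Hence $k_-\le14\bar\tau$.

For a damped iteration put $\tilde\rho=\tl/\lambda^*$ and $X=81\tau A'\lambda\|d\|^2/r^2$. We have
$$A'\lambda\ge1+A\lambda\ge\min\{1,\rho\}(1+A\lambda^*)\ge\min\{1,\rho\}\tau^2 .$$
Together with \eqref{move}, this gives $X\ge\min\{1,\rho\}\tilde\rho^2$. It follows that
$$|\log\tilde\rho|-|\log\rho|\le X .$$
Indeed, the left side is negative if $\tilde\rho\le1$. Otherwise it equals $\log(\tilde\rho\min\{\rho,1/\rho\})\le\log X$. By \eqref{pot}, the numbers $X$ sum to at most $162\bar\tau$.

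Now follow $V=|\log(\lambda/\lambda^*)|$, which starts at $\log(h/\mu)$. An update of $\lambda$ lowers $V$ by one in the $k_+$ iterations, raises it by at most one in the $k_-$ iterations, and raises it by at most $X$ in a damped iteration. The monotone changes of $\lambda^*$ contribute at most $\frac32\log\bar\tau$ in total. Therefore
$$k_++V_{\rm end}\le\log(h/\mu)+k_-+162\bar\tau+\tfrac32\log\bar\tau=\OO(\bar\tau).$$
Each rejected trial doubles the regularization and each full iteration halves it. So the number of rejected trials is
$$k_++k_-+\log(\lambda_{\rm end}/\mu)\le k_++k_-+V_{\rm end}+\log(h/\mu)=\OO(\bar\tau).$$
Every damped iteration contains a rejected trial, so there are $\OO(\bar\tau)$ evaluations in all.
\end{proof}

The third procedure is accelerated gradient tracking. Results of this kind are known \cite{lilin}. We include a proof because we need the error to be halved with no factor depending on $\kappa$.

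\medskip\noindent{\bf Algorithm AGT.}

Given: an $r$-pair $(\mx^0,\uu)$. Set $\mv^0=\mx^0$, $A_0=0$, $\lambda=2L$, $\MM=\MM_{1/20}$ and $J=\lceil31\sqrt\kappa\rceil$.
\begin{itemize}
\item[S1] For $k=0,\dots,J-1$, let $a_k>0$ solve $\lambda a_k^2=A_k+a_k=:A_{k+1}$, and compute
\begin{align*}
\my^k&=(A_k\mx^k+a_k\mv^k)/A_{k+1},&\mg^k&=\MM(\mg^{k-1}+\nabla F(\my^k)-\nabla F(\my^{k-1})),\\
\mx^{k+1}&=\MM(\my^k-\mg^k/\lambda),&\mv^{k+1}&=\MM(\mv^k-a_k\mg^k),
\end{align*}
except that $\mg^0=\MM(\uu+\nabla F(\my^0))$.
\item[S2] Complete $\mx^J$ and return the pair.
\end{itemize}

\begin{lemma}\label{agt}
AGT returns an $(r/2)$-pair, using $\OO(\sqrt\kappa)$ evaluations and $\OO(\sqrt{\kappa\chi})$ rounds.
\end{lemma}
\begin{proof}
The affine function $\ell_k(w)=N^{-1}\sum_i[f_i(y_i^k)+\langle\nabla f_i(y^k_i),w-y^k_i\rangle]$ has gradient $\bar g^k$. By A\ref{A2},
\begin{equation}\label{model}
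\tfrac1{2L}|\nabla F(w)-\nabla F(\my^k)|^2\le f(w)-\ell_k(w)\le\tfrac L2|w-\my^k|^2 .
\end{equation}
Put $\Delta_k=f(\bar x^k)-\ell_k(\bar x^k)$ and $\Psi_k=A_k(f(\bar x^k)-f(y^*))+\frac12\|\bar v^k-y^*\|^2$. Note that $A_{k+1}\bar x^{k+1}=A_k\bar x^k+a_k\bar v^{k+1}$ and
$$a_k\ell_k(\bar v^{k+1})\le a_kf(y^*)+\tfrac12\|\bar v^k-y^*\|^2-\tfrac12\|\bar v^{k+1}-y^*\|^2-\tfrac12a_k^2\|\bar g^k\|^2 .$$
The upper bound in \eqref{model} at $w=\bar x^{k+1}$ then gives
\begin{equation}\label{agtpot}
\Psi_{k+1}\le\Psi_k-A_k\Delta_k-\frac{A_{k+1}}{4\lambda}\|\bar g^k\|^2+\frac{\lambda A_{k+1}}4|(\my^k)^\perp|^2 .
\end{equation}

Let $t_k=\lambda a_k$. Then $t_0=1$, $t_k^2=\lambda A_{k+1}$ and $t_k\le t_{k+1}\le2t_k$. Define
$$e_k=|(\mx^k)^\perp|+|(\mv^k)^\perp|/t_k+|(\mg^k)^\perp|/\lambda\ \ge\ |(\my^k)^\perp| .$$
The lower bound in \eqref{model}, applied with index $k+1$ at $w=\bar x^{k+1}$, shows that
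$$|\nabla F(\my^{k+1})-\nabla F(\my^k)|\le\sqrt{\lambda\Delta_{k+1}}+L(e_k+\|\bar g^k\|/\lambda).$$
Hence $e_{k+1}\le\frac1{20}\big(4e_k+\sqrt{\Delta_{k+1}/\lambda}+\|\bar g^k\|/\lambda\big)$. With $E_k=t_k^2e_k^2$ and $\sigma_k=A_{k+1}(\Delta_{k+1}+\|\bar g^k\|^2/\lambda)$, this implies $E_{k+1}\le0.48E_k+0.03\sigma_k$.

Let $E=\sum_{k<J}E_k$ and $\sigma=\sum_{k<J-1}\sigma_k$. Then $E\le2E_0+\sigma/16$, while \eqref{agtpot} gives $\Psi_J\le\Psi_0-\sigma/4+E/4$. Since $e_0\le2.1r$, we get $\Psi_J+E\le\Psi_0+\frac52E_0\le12r^2$. Finally, $|(\mx^J)^\perp|\le e_{J-1}$ and $A_J\ge J^2/(8L)\ge120/\mu$, so
$$|\mx^J-y^*|^2\le\frac{24r^2}{\mu A_J}+\frac{12r^2}{\lambda A_J}\le\frac{r^2}4 .\qedhere$$
\end{proof}

We now combine the procedures in stages of geometrically growing length. MS receives a summable budget of evaluations, which keeps the total cost of AGREE additive.

\medskip\noindent{\bf Algorithm AEFIX-G.}

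Given: $\mu,L,\chi,N$, a common $y^0$, and positive bounds $R\ge\|y^0-y^*\|$ and $U\ge|\uu^*|$. Set $s=0$, $\nu_0=0$ and $\uu^0=-(\II-\MM_\delta)\nabla F(y^0)$, where $\delta=\min\{1/2,LR/(2U)\}$.
\begin{itemize}
\item[S1] Set $m_s=1+\lfloor\nu_s/2\rfloor$, $\nu_{s+1}=\nu_s+m_s$ and $r_s=2^{-\nu_s}R$. Apply NEWTON to $(y^s,\uu^s)$ with $r=r_s$ and $m=m_s$. If it succeeds, go to S4.
\item[S2] Starting from $(y^s,\uu^s)$, apply MS $m_s$ times in succession. Interrupt this step if it is about to exceed $\sqrt\kappa/m_s$ evaluations in total. If it is not interrupted, go to S4.
\item[S3] Starting from $(y^s,\uu^s)$, apply AGT $m_s+1$ times in succession. Apply AGREE to the resulting point, with $Z=\eta=2^{-\nu_{s+1}-1}R$.
\item[S4] Call the pair obtained $(y^{s+1},\uu^{s+1})$, increase $s$ by one and go to S1.
\end{itemize}

All tests involve only common vectors, so all nodes take the same branch.

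\begin{te}\label{main}
Let A\ref{A1}--A\ref{A2} hold. The sequence generated by AEFIX-G converges to $y^*$, with $\|y^s-y^*\|\le r_s$ for all $s$. Let $0<\epsilon\le R/16$, and stop at the first $s$ with $r_s\le\epsilon$. Then every node holds the same point, which is within $\epsilon$ of $y^*$, and the following bounds hold.
\begin{itemize}
\item[(i)] The numbers of products and of evaluations are $\OO(\sqrt\kappa\log(R/\epsilon))$.
\item[(ii)] The number of rounds is
$$\OO\Big(\sqrt{\kappa\chi}\,\log\frac{N\kappa R}\epsilon\Big)+\OO\Big(\sqrt\chi\Big[\log(2N)\log\log(4N)+\log\Big(2+\frac U{LR}\Big)\Big]\Big).$$
\item[(iii)] If A\ref{A3} holds and $\Gamma=(HR/\mu)^{2/7}$, the number of evaluations is
$$\OO\big(S_1+\log\log(R/\epsilon)\big),\qquad S_1=\sqrt\kappa\,\log(1+\Gamma/\sqrt\kappa).$$
\end{itemize}
\end{te}
\begin{proof}
By \eqref{track}, $(y^0,\uu^0)$ is an $R$-pair. Lemmas \ref{newton}--\ref{agt} and \eqref{agree} show inductively that $(y^s,\uu^s)$ is an $r_s$-pair with $y^s$ common. This proves convergence.

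Put $\mathcal L=\log(R/\epsilon)\ge4$. We have $\frac32\nu_s+\frac12\le\nu_{s+1}\le\frac32\nu_s+1$. So there are $\OO(\log\mathcal L)$ stages, and over these stages
$$\sum_sm_s\le2\mathcal L,\qquad\sum_s1/m_s=\OO(1),\qquad\sum_{j\le s}m_j\le3m_s .$$
Stage $s$ uses $\OO(m_s\sqrt\kappa)$ products and evaluations, which gives (i).

Including a possibly interrupted call of MS, stage $s$ uses
$$\OO\big(m_s\sqrt{\kappa\chi}+\sqrt\chi\Lambda(1+\sqrt\kappa/m_s)\big)$$
rounds. The sum over all stages is $\OO(\sqrt{\kappa\chi}(\mathcal L+\Lambda)+\sqrt\chi\Lambda\log\mathcal L)$. Now $\Lambda\log\mathcal L\le\Lambda\log\Lambda+\mathcal L$. If $\kappa\ge2N$, then $\log\Lambda=\OO(\sqrt\kappa)$. Otherwise $\Lambda\le2\log(2N)$. Adding the cost of computing $\uu^0$, we obtain (ii).

It remains to prove (iii). Step S1 uses $\OO(\log\mathcal L)$ evaluations in total. By Lemma \ref{newton}, it succeeds whenever $(HR/\mu)2^{-\nu_s/2}\le1/32$. Hence S2 is entered only if
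\begin{equation}\label{early}
2^{\nu_s/7}\le2^{10/7}\Gamma .
\end{equation}
Thus MS is called only at radii $2^{-j}R$ with $j=\OO(1+\log(1+\Gamma))$, and at most once for each $j$. By Lemma \ref{ms}, such a call makes $\OO(1+2^{-2j/7}\Gamma)$ evaluations. So S2 makes $\OO(1+\Gamma)$ evaluations in total. Because of the budgets, it also makes at most $\OO(\sqrt\kappa)$. Finally, $\min\{\Gamma,\sqrt\kappa\}\le S_1$.

Suppose that S3 is entered in stage $s$. Then the budget in S2 was insufficient, so Lemma \ref{ms} gives
$$\sqrt\kappa\le C\big(m_s^2+m_s2^{-2\nu_s/7}\Gamma\big).$$
By \eqref{early}, $m_s^2=\OO(2^{\nu_s/14})=\OO(2^{-\nu_s/14}\Gamma)$. The second term is also $\OO(2^{-\nu_s/14}\Gamma)$. Therefore $\Gamma/\sqrt\kappa\ge c\,2^{\nu_s/14}$, which implies $m_s=\OO(\log(1+\Gamma/\sqrt\kappa))$. Take the last such $s$. All executions of S3 together make $\OO(\sqrt\kappa\sum_{j\le s}m_j)=\OO(S_1)$ evaluations.
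\end{proof}

\section{Optimality of the bounds}

Consider methods whose vectors are linear combinations of received vectors and local derivative information. For all large $\kappa$ and all $\chi$, Scaman et al.\ \cite{scaman} construct networks and quadratic costs in high dimension on which such methods need $\Omega(\sqrt{\kappa\chi}\log(R/\epsilon))$ rounds and $\Omega(\sqrt\kappa\log(R/\epsilon))$ local steps. For quadratic costs a product is a difference of gradients, and the last phase of AGREE only forwards vectors. Both AEFIX methods therefore belong to this class. Their bounds on rounds and local work are optimal once $\log(R/\epsilon)$ dominates the additive terms.

For evaluations, \cite{ass} proves the lower bound $\Omega(\min\{\sqrt\kappa,\Gamma\}+\log\log\epsilon^{-1})$ for small $\epsilon$ and a single oracle. The following adaptation of that construction allows $N$ simultaneous queries and covers the full range of Theorem \ref{main}.

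\begin{prop}\label{lower}
Let $\kappa\ge64$, $Q=HR/\mu\ge1$ and $\epsilon\le R/16$. Consider a deterministic method that starts at $0$ and may use unlimited communication and arithmetic. Suppose that, in every dimension, it solves all problems satisfying A\ref{A2}, A\ref{A3} and $\|y^*\|\le R$ to accuracy $\epsilon$ with $T$ evaluations. Then
$$T\ge c\big(\min\{\sqrt\kappa\log(R/\epsilon),S_1\}+\log\log(R/\epsilon)\big).$$
\end{prop}
\begin{proof}
Clearly $T\ge1$. Take $p>T$ and $\zeta_1>\dots>\zeta_p>0$ with $\sum_j\zeta_j^2\le R^2$. Put $\Delta_j=\zeta_j-\zeta_{j+1}$ and $\sigma_j=\sum_{i>j}\zeta_i$, and suppose that
\begin{equation}\label{cond}
8\sigma_j\le(\kappa-1)\Delta_j,\qquad12\mu\sigma_j\le H\Delta_j^2\qquad(1\le j<p).
\end{equation}
Define $\psi_j$ by $\psi_j(0)=\psi_j'(0)=0$ and $\psi_j''(t)=(2\mu\sigma_j/\Delta_j)\min\{1,|t|/\Delta_j\}$. For orthonormal $e_1,\dots,e_p$, give every node the cost
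$$f(y)=\frac\mu2\|y\|^2-\mu\sigma_0\langle e_1,y\rangle+\sum_{j=1}^{p-1}\psi_j(\langle e_j-e_{j+1},y\rangle).$$
Since $\sum_j(e_j-e_{j+1})(e_j-e_{j+1})^T\preceq4I$, conditions \eqref{cond} imply A\ref{A2} and A\ref{A3}. Since $\psi_j'(\Delta_j)=\mu\sigma_j$, the minimizer is $\sum_j\zeta_je_j$.

At a point orthogonal to $e_t,\dots,e_p$, the value, gradient and Hessian of $f$ depend only on $e_1,\dots,e_t$. Let $n\ge N(T+1)+p$. For $t\le T$, choose $e_t$ orthogonal to the earlier $e_j$ and to all points queried in the first $t$ evaluations. Choose the remaining $e_j$ orthogonal to all queries and outputs as well. Every output then has error at least $(\sum_{j>T}\zeta_j^2)^{1/2}$.

First let $\Gamma\ge128$, and put
$$k=\lfloor\min\{\sqrt\kappa/4,\Gamma/64\}\rfloor\ge2,\quad q=1-1/k,\quad p=T+k,\quad\zeta_j=Rk^{-1/2}q^j .$$
Then $\Delta_j=\zeta_j/k$, $\sigma_j\le k\zeta_j$ and $q^p\ge4^{-1-T/k}$. The first condition in \eqref{cond} holds. The second holds if $12k^{7/2}\le Qq^p$, and in particular if $4^{1+T/k}\le\Gamma/(4k)$. The error is at least $Rq^p$. So a correct method must have
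$$4^{1+T/k}\ge Y:=\min\{R/\epsilon,\Gamma/(4k)\}\ge16,$$
and hence $T\ge\frac k4\log Y$. If $\Gamma\le16\sqrt\kappa$, then $k\ge\Gamma/128$. Otherwise $k\ge\sqrt\kappa/8$ and $\Gamma/(4k)\ge\Gamma/\sqrt\kappa$. In both cases $T\ge c\min\{\sqrt\kappa\log(R/\epsilon),S_1\}$. For $\Gamma<128$, this bound follows from $T\ge1$.

Next take $p=T+1$ and $\zeta_j=(R/Q)100^{-3^{j-1}}$. Then $\Delta_j\ge\zeta_j/2$ and $\sigma_j\le2\zeta_{j+1}$, which gives \eqref{cond}. So $100^{3^T}\ge R/(Q\epsilon)$. If $R/\epsilon\ge Q^2$, this yields $T\ge c\log\log(R/\epsilon)$. If $R/\epsilon<Q^2$, then $\log\log(R/\epsilon)\le C+\log(1+\Gamma)\le C+S_1$, and the previous bound suffices.
\end{proof}

Parts (i) and (iii) of Theorem \ref{main} together match Proposition \ref{lower} up to an absolute constant.

\section{Conclusions}

The EFIX scheme evaluates derivatives rarely and leaves the remaining work to a distributed linear solver. We have shown that this division of work can be made optimal on both sides. For quadratic costs, increasing penalties give unconditional convergence at the optimal rate. For generic costs the original iteration may cycle. The safeguarded method always converges, and its leading cost terms match those of the best first order methods. When the Hessian is Lipschitz and $Q\ge1$, it also makes the optimal number of evaluations without knowing the Lipschitz constant.

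AEFIX-G needs the bounds $R$ and $U$ and a synchronous network. We do not know whether the additive terms in Theorem \ref{main}(ii) that involve $\log(N\kappa)$ and $\log\log N$ can be removed. The constants were chosen to keep the proofs short, and no numerical performance is claimed.

\end{document}
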